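# SAMPLING NOISE ALONE CAN BREAK SGD BATCH SATURATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For interpolating least squares and for wide neural networks, the known iteration bound for constant-stepsize minibatch SGD falls linearly with the batch size until it meets the full-batch value, the condition number $\kappa$. We ask how far this bound can be improved on individual problems when convergence is only required with high probability. For every $a>0$ and arbitrarily large $\kappa$, we construct least squares problems with equal-norm samples on which SGD, omitting a small random fraction of the data at each step, converges in $\kappa^a$ iterations. With any constant stepsize, the full batch needs $\Omega(\kappa)$ iterations. If the norms may differ by one percent, SGD also beats every full-batch Krylov method, including conjugate gradients. The fast convergence persists for one-hidden-layer networks of polynomial width on small-norm inputs. Conversely, for linear problems and stepsizes of the usual order, a speedup by a factor $Q$ forces the error to spike by a factor $\Omega(\sqrt Q)$, and this exponent is optimal.

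## 1 INTRODUCTION

A minibatch gradient is a noisy copy of the full gradient, so one expects full-batch gradient descent to set a speed limit for SGD. The paper *SGD batch saturation for training wide neural networks* (Anonymous), which we call the source paper, gives this expectation a quantitative form. Let $\gamma$ be the largest squared norm of a sample's model gradient. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of the neural tangent kernel (NTK), and put $\kappa=\lambda_{\max}/\lambda_{\min}$. With batch size $b$ and stepsize of order $1/\beta$, SGD converges in $O(\kappa_b\log(1/\varepsilon))$ iterations, where

$$\beta=\frac{\gamma}{b}+\lambda_{\max},\qquad \kappa_b=\frac{\beta}{\lambda_{\min}}.$$

The bound improves linearly up to the critical batch size $b^*=\gamma/\lambda_{\max}$ and then levels off at $\kappa$.

This is an upper bound that holds with high probability. We show that the true high-probability complexity can follow neither linear scaling nor saturation.

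**Theorem 1.1** (Informal). *Fix $a>0$. For arbitrarily large $\kappa$ there are linear least squares problems with $n=\kappa^{O(1)}$ linearly independent samples, a batch size $b\in[7n/8,n)$ with $b^*\le b\le2b^*$, and a constant stepsize $\eta\le5/\beta$, with the following property. From any starting point, SGD with uniformly random batches reaches relative error $\varepsilon$ with probability $1-\delta$ within*

$$\kappa^a\log\frac1{\varepsilon\delta}\quad\text{iterations}.$$

*The problems can be chosen to satisfy either of the following.*

1. *All samples have the same norm. With any constant stepsize, halving the error from a worst-case start takes $\Omega(n\kappa)$ iterations at batch size $1$ and $\Omega(\kappa)$ iterations at batch size $n$.*
2. *The squared norms agree within one percent. From a suitable start, every full-batch Krylov method needs $\Omega(\sqrt\kappa)$ iterations to halve the error.*

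*The upper bound also holds for the training loss of one-hidden-layer $\tanh$ networks of width $(\kappa/\delta)^{O(1)}$, on a scaled-down copy of the data. If $n$ and the width may be quasi-polynomial, it improves to $O(\log(1/\varepsilon)+\log^2\kappa\,\log(\kappa/\delta))$.*

In the first family, raising the batch size from $1$ to $b$ gives a speedup polynomially larger than $b$. Raising it further to $n$ gives a polynomial slowdown. Equal norms exclude the easy explanation that $\gamma$ or $\lambda_{\max}$ is inflated by a rarely sampled outlier.

We also prove limits that hold for every linear least squares problem. For $\eta\le2/\beta$, halving the error takes $\Omega(\kappa_b)$ iterations, so the source paper's dependence on $\kappa_b$ is tight in that range. For $\eta\le5/\beta$ it takes $\Omega(\log\kappa_b)$ iterations, and our examples reach $O(\log^2\kappa\log\log\kappa)$. In the same range, halving the error without first enlarging it by more than a factor $R$ takes $\Omega(\kappa_b/R^2)$ iterations. The exponent $2$ cannot be lowered.

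Earlier work misses this effect because the mean of the SGD iterate on a linear problem is the gradient descent iterate. No moment of the error of order at least one can therefore beat gradient descent. This covers the saturation analysis of Ma et al. (2018) and the exact mean-square theory of Mulayoff & Michaeli (2024). Known accelerations change the algorithm. Momentum moves saturation to a square-root rate (Woodworth & Srebro, 2021; Bollapragada et al., 2022; Garg & Dereziński, 2026). Full-batch descent reaches $\sqrt\kappa$ with Chebyshev or random stepsizes (Agarwal et al., 2021; Kalousek, 2017; Altschuler & Parrilo, 2024), and $\log\kappa$ on two-cluster spectra (Oymak, 2021). These full-batch schemes all obey the lower bound in part 2.

The difference between typical and mean-square behavior is itself well known (Agaskar et al., 2014; Chemnitz & Engel, 2024). So are heavy tails and spikes of SGD (Gürbüzbalaban et al., 2021; Gess & Heydecker, 2026). We know of no earlier example in which they improve the power of $\kappa$ on equal-norm data.

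Our datasets are designed around a resonance, and we prove tolerance only to perturbations that are inverse-polynomial in $\kappa$ for fixed $a$. They show that a universal saturation lower bound is false. We make no claim about typical data, and the source paper's upper bounds are unaffected.

## 2 SETTING AND KNOWN RESULTS

We minimize $\mathcal L(w)=\frac1{2n}\|F(w)\|^2$, where $F(w)=(f_i(w)-y_i)_{i\le n}$. At each step, SGD draws an independent, uniformly random $b$-element subset $S_t$ and sets

$$w_{t+1}=w_t-\frac\eta b\sum_{i\in S_t}(f_i(w_t)-y_i)\nabla f_i(w_t).$$

Until Section 6, $f_i(w)=x_i^\top w$ and some $\bar w$ interpolates the data. We work on the span of the samples, where $H=\frac1n\sum_ix_ix_i^\top$ is positive definite. Its extreme eigenvalues are $\lambda_{\min},\lambda_{\max}$, and $\gamma=\max_i\|x_i\|^2$. The error $u_t=w_t-\bar w$ satisfies

$$u_{t+1}=A_{S_t}u_t,\qquad A_S=I-\frac\eta b\sum_{i\in S}x_ix_i^\top.$$

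The *halving time* $T(b,\eta)$ is the least $t$ such that, for every $u_0$,

$$\mathbb P\Big\{\min_{j\le t}\|u_j\|\le\tfrac12\|u_0\|\Big\}\ge\tfrac34.$$

We write $T(b)=\inf_{\eta>0}T(b,\eta)$. The letters $c,C$ without subscripts denote absolute positive constants.

For any vectors $\alpha_i$, the variance formula for sampling without replacement gives

$$\mathbb E\Big\|\sum_{i\in S}\alpha_i-\frac bn\sum_{i}\alpha_i\Big\|^2\le\frac bn\sum_i\|\alpha_i\|^2.\tag{2.1}$$

Taking $\alpha_i=x_ix_i^\top u$ gives the estimate underlying Theorem 3.2 of the source paper:

$$\mathbb E\|A_Su\|^2\le\|u\|^2-\eta(2-\eta\beta)\,u^\top Hu.\tag{2.2}$$

In particular, $T(b,1/\beta)=O(\kappa_b)$. We also use Ville's inequality: a nonnegative supermartingale ever exceeds $1/\delta$ times its initial value with probability at most $\delta$.

## 3 LOWER BOUNDS FOR EVERY LINEAR PROBLEM

We first show that a fast trajectory must travel far from the solution.

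**Theorem 3.1** (Speed requires spikes). *Let $\eta\le\zeta/\beta$ with $\zeta\ge1$, and let $u_0$ be a unit eigenvector of $H$ for $\lambda_{\min}$. For $R,T\ge1$, let $\mathcal E$ be the event that, for some $t\le T$, we have $\|u_t\|\le1/2$ and $\max_{j<t}\|u_j\|\le R$. Then*

$$\mathbb P(\mathcal E)\le\frac{16\zeta^2R^2T}{\kappa_b}.$$

*Proof.* We may assume $\eta\lambda_{\min}T\le1/4$, since otherwise the right side exceeds one. Put $\omega_0=1-\eta\lambda_{\min}$, so that $\omega_0^t\ge3/4$ for $t\le T$. The coordinate $\psi_t=\langle u_0,u_t\rangle$ satisfies $\psi_{t+1}=\omega_0\psi_t+\xi_t$, where $\xi_t$ has conditional mean zero. By (2.1), its conditional variance is at most

$$\frac{\eta^2}{bn}\sum_i\langle x_i,u_0\rangle^2\langle x_i,u_t\rangle^2\le\frac{\eta^2\gamma\lambda_{\min}}b\|u_t\|^2\le\frac{\zeta^2}{\kappa_b}\|u_t\|^2.$$

Hence the martingale $Y_t=\sum_{j<t}\omega_0^{-j-1}\xi_j\mathbf 1\{\|u_j\|\le R\}$ has $\mathbb EY_T^2\le\frac{16}9\zeta^2R^2T/\kappa_b$. On $\mathcal E$, some $t\le T$ satisfies $\omega_0^t(1+Y_t)=\psi_t\le1/2$, and so $Y_t\le-1/3$. Kolmogorov's maximal inequality gives the claim. □

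**Corollary 3.2** (Halving times).

1. *If $\eta\le2/\beta$, then $T(b,\eta)\ge\kappa_b/512$.*
2. *If $\eta\le5/\beta$, then $T(b,\eta)\ge c\log\kappa_b$.*
3. *If all samples have the same norm, then $T(1)\ge\kappa_1/512$.*
4. *$T(n)\ge(\kappa-1)/3$.*

*Proof.* For part 1, $\|u_t\|^2$ is a supermartingale by (2.2). The error therefore leaves the ball of radius $R=2$ with probability at most $1/4$. The probability of halving by time $T$ is then at most $1/4+256T/\kappa_b$.

For part 2, (2.2) shows that $16^{-t}\|u_t\|^2$ is a supermartingale. The same argument with $R=2\cdot4^T$ shows that the halving time satisfies $3200\,T\,16^T\ge\kappa_b$.

For part 3, a step on sample $i$ changes $\|u\|^2$ by $\eta(\eta\gamma-2)\langle x_i,u\rangle^2$. If $\eta\gamma\ge2$, the error never decreases. Otherwise it never increases, and $\eta<2/\gamma\le4/\beta$. Apply Theorem 3.1 with $R=1$ and $\zeta=4$.

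For part 4, whatever $\eta$ is, $I-\eta H$ has an eigenvalue of modulus at least $(\kappa-1)/(\kappa+1)$. Start from its eigenvector. □

## 4 A DATASET ON WHICH SAMPLING NOISE ACCELERATES SGD

Two samples already show the mechanism. Take $b=\eta=1$, $x_1=(1,0)$ and $x_2=\sqrt{1+G}\,(\cos\theta,\sin\theta)$ with $G$ large. A step on $x_1$ projects the error onto the second axis. Then $k$ steps on $x_2$ and one more on $x_1$ multiply it by

$$\cos^2\theta+(-G)^k\sin^2\theta.$$

This vanishes when $k$ is odd and $\tan^2\theta=G^{-k}$. The required pattern appears after about $2^k$ steps, while $\kappa\ge G^k$. An unstable run builds a spike, and a spike of the right height cancels the slow component of the error.

This example has very unequal norms and a stepsize far above $1/\beta$. We remove both features. A large batch will make long runs likely, and a cloud of nearly orthogonal samples will carry out the projection.

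### 4.1 A two-dimensional model

Fix $q\in(0,1/8]$ with $1/q$ an integer, and set

$$p=1-q,\qquad s=q^2/10.$$

Here $q$ will be the fraction of the data omitted from a batch. Since $s<1$, the function $\|\cdot\|^s$ is subadditive.

Given $\mu\in(0,1/12]$ and $g\in[1.5,1.51]$, define $\theta\in(0,\pi/2)$ and $x\in\mathbb R^2$ by

$$pg\sin^2\theta=\mu(1+pg-\mu),\qquad x=\sqrt g\,(\cos\theta,\sin\theta).$$

By its trace and determinant, $e_1e_1^\top+pxx^\top$ has eigenvalues $\mu$ and $1+pg-\mu$. Define

$$A_0=e_2e_2^\top,\qquad A_1=A_0-xx^\top,\qquad a_j=e_2^\top A_1^je_2.$$

Then $A_0A_1^jA_0=a_jA_0$. Call the pair $(\mu,g)$ *resonant* if $a_k=0$ for some $k$.

**Lemma 4.1** (Resonance). *The matrix $A_1$ has eigenvalues $\rho_+\in(0,1)$ and $-\rho_-$, where $1.4\le\rho_-\le2$ and $\rho_-\ge1.5\rho_+$. For some $\omega\in[\mu/2,2\mu]$,*

$$a_j=(1-\omega)\rho_+^j+\omega(-\rho_-)^j.\tag{4.1}$$

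*Moreover, there is an absolute $\mu_0\in(0,1/12]$ such that, for every $\mu\le\mu_0$:*

1. *the pair $(\mu,g)$ is resonant for some $g\in[1.5,1.51]$;*
2. *the pair $(\mu',1.5)$ is resonant for some $\mu'\in[\mu/C,\mu]$.*

*Proof.* Let $\chi$ be the smaller eigenvalue of $I-A_1=e_1e_1^\top+xx^\top$. Comparison with $e_1e_1^\top+pxx^\top$ gives $\mu\le\chi\le\mu/p\le0.1$. The trace and determinant give

$$\rho_+=1-\chi,\qquad\rho_-=g-\chi,\qquad\chi(1+g-\chi)=g\sin^2\theta.$$

The bounds on $\rho_\pm$ follow. The spectral theorem gives (4.1), with $\omega$ the squared component of $e_2$ along the eigenvector for $-\rho_-$. Substituting $a_1=1-g\sin^2\theta$ yields

$$\omega=\frac{\chi(g-\chi)}{1+g-2\chi}\in[\chi/2,\chi].$$

By (4.1), the pair is resonant exactly when

$$k(\mu,g):=\frac{\log((1-\omega)/\omega)}{\log(\rho_-/\rho_+)}$$

is an odd integer. This function is continuous. It equals $\log(1/\mu)/\log g+O(1)$, uniformly in $q$ and $g$. For small $\mu$, it therefore changes by more than $2$ as $g$ crosses $[1.5,1.51]$. It also changes by more than $2$ when $\mu$ is divided by a large enough constant. Both claims follow from the intermediate value theorem. □

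Let $\Pi_t$ be a product of $t$ independent matrices, each equal to $A_1$ with probability $p$ and to $A_0$ with probability $q$. A run of length exactly $k$ annihilates the product, but longer runs enlarge it. The next lemma shows that annihilation wins for the moment of order $s$. Splitting a random product at its rank-one factors is a classical device (Derrida & Hilhorst, 1983; Pincus, 1985).

**Lemma 4.2** (A small moment). *If $a_k=0$, then*

$$M:=\sum_{j\ge0}qp^j|a_j|^s\le1-\frac{qp^k}2,\qquad\sum_{t\ge0}\mathbb E\|\Pi_t\|_{\rm op}^s\le\frac{10}{q^2}\Big(\frac2\mu\Big)^{3q}.$$

*Proof.* Resonance means $\omega\rho_-^k=(1-\omega)\rho_+^k\le1$, so $|a_j|\le1+\rho_-^{j-k}$. For $j<k$ we use $|a_j|^s\le1+s\rho_-^{j-k}$. For $j>k$ we use $|a_j|\le4^{j-k}$. Since the term $j=k$ vanishes,

$$M\le1-qp^k\Big[1-s\sum_{i\ge1}(p\rho_-)^{-i}-\sum_{i\ge1}p^i(4^{si}-1)\Big].$$

The first sum is at most $5$, because $p\rho_-\ge1.2$. Since $4^s\le1+2s$ and $2s\le q/2$, the second sum is

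$$\frac{p(4^s-1)}{q(1-p4^s)}\le\frac{4s}{q^2}=0.4.$$

The bracket is thus at least $1/2$, proving the first claim.

For the second claim, sum over all finite words in $A_0,A_1$, weighted by their probabilities. A word with $\ell\ge1$ factors $A_0$ has the form $A_1^{j_\ell}A_0\cdots A_0A_1^{j_0}$. Its norm is at most $2^{j_0+j_\ell}\prod_{0<i<\ell}|a_{j_i}|$. With $U=\sum_{j\ge0}p^j2^{sj}\le2/q$, we obtain

$$\sum_{t\ge0}\mathbb E\|\Pi_t\|_{\rm op}^s\le U+qU^2\sum_{\ell\ge1}M^{\ell-1}\le\frac{10}{q^2p^k}.$$

Finally, $1.5^k\le(\rho_-/\rho_+)^k\le1/\omega\le2/\mu$ and $\log(1/p)\le8q/7\le3q\log1.5$. Hence $p^{-k}\le(2/\mu)^{3q}$. □

### 4.2 The dataset

Let $N$ be large, with $q(N+1)$ an integer. Let $Z\subset\mathbb R^N$ be the subspace of vectors with zero sum. Let $P$ be the orthogonal projector onto $Z$, with columns $P_i$. A resonant pair $(\mu,g)$ defines a *block* of $N+1$ samples in $\mathbb R^2\oplus Z$:

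$$x_0=(x,0),\qquad x_i=\Big(\frac{e_1}{\sqrt{pN}},\ \sqrt\nu\,P_i\Big)\quad(1\le i\le N),\qquad\nu=\frac{1.5-1/(pN)}{1-1/N}.$$

We have $\|x_0\|^2=g$ and $\|x_i\|^2=1.5$ for $i\ge1$. Also $\nu\in[5/4,7/4]$ once $N\ge8$. The samples $x_1,\dots,x_N$ span $\mathbb Re_1\oplus Z$, and $x_0$ lies outside this subspace. The block is therefore a basis.

The dataset consists of $J$ blocks in mutually orthogonal subspaces, built from any resonant pairs $(\mu_j,g_j)$, $j\le J$. We set

$$n=J(N+1),\qquad b=pn,\qquad\eta=b.$$

Because $\sum_iP_i=0$, the restriction of $\eta H$ to a block is $(e_1e_1^\top+pxx^\top)\oplus p\nu I_Z$. So $\mu_1,\dots,\mu_J$ are eigenvalues of $\eta H$, and

$$\eta\lambda_{\min}=\min_j\mu_j,\qquad2<\eta\lambda_{\max}\le2.51,\qquad b/2\le b^*\le b,\qquad\eta\beta\le4.02.\tag{4.2}$$

The condition number does not depend on $N$, and $\kappa\ge2/\mu_j$ for every $j$. Define

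$$B=\frac{50\kappa^{3q}}{q^2},\qquad D=(8BJ)^{1/s},\qquad D_\delta=D\,\delta^{-1/s}.$$

For fixed $q$, these are polynomial in $\kappa$, $J$ and $1/\delta$. Note that $D\ge82\kappa$.

We allow a perturbation in the main estimate, so that it also applies to networks. The proof uses a small-moment Lyapunov function, a standard tool for random linear systems (see Chemnitz & Engel, 2024).

**Theorem 4.3** (Fast convergence). *Suppose $N\ge D^4$. Let $u_{t+1}=A_{S_t}u_t+d_t$, where $d_t$ may depend on $S_0,\dots,S_t$ and satisfies $\|d_t\|\le D^{-2}\|u_t\|$. Then, for every $u_0$, with probability at least $1-\delta$,*

$$\|u_t\|\le D_\delta\exp\Big(-\frac t{40\kappa^{3q}}\Big)\|u_0\|\qquad\text{for all }t\ge0.$$

*In particular, on this event $\|u_t\|\le\varepsilon\|u_0\|$ whenever*

$$t\ge40\kappa^{3q}\Big(\log\frac1\varepsilon+\frac{10}{q^2}\log\frac{8BJ}\delta\Big).\tag{4.3}$$

*Proof.* Consider one unperturbed step in one block. Write the error in that block as $u=(v,z)\in\mathbb R^2\oplus Z$, and let $c_i$ indicate whether $x_i$ is in the batch. For $i\ge1$, put

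$$\alpha_i=\langle x_i,u\rangle=\frac{\langle e_1,v\rangle}{\sqrt{pN}}+\sqrt\nu\,z_i.$$

Since $z$ has zero sum, $p\sum_i\alpha_i/\sqrt{pN}=\langle e_1,v\rangle$ and $\sum_i\alpha_i^2\le2\|u\|^2$. The new value of $v$ is therefore

$$v'=A_{c_0}v-\xi e_1,\qquad\xi=\frac1{\sqrt{pN}}\sum_{i\ge1}(c_i-p)\alpha_i,\qquad\mathbb E\xi^2\le\frac2N\|u\|^2,\tag{4.4}$$

where the last bound is (2.1). With $\Gamma=\operatorname{diag}(c_1,\dots,c_N)$, the new value of $z$ is

$$z'=P(I-\nu\Gamma)z-\sqrt{\frac\nu{pN}}\,\langle e_1,v\rangle P\Gamma\mathbf 1.\tag{4.5}$$

The second term has norm at most $2\|v\|$. For the first term,

$$\mathbb E\|(I-\nu\Gamma)z\|^2=(1-p\nu(2-\nu))\|z\|^2\le0.81\|z\|^2.$$

Jensen's inequality and $0.9^s\le1-s/10$ now give

$$\mathbb E\|z'\|^s\le(1-s/10)\|z\|^s+2\|v\|^s.\tag{4.6}$$

Define $V(v)=\sum_{t\ge0}\mathbb E\|\Pi_tv\|^s$. This function is subadditive, and Lemma 4.2 gives $\|v\|^s\le V(v)\le B\|v\|^s$. Since $\mathbb P(c_0=1)=p$, we also have

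$$\mathbb EV(A_{c_0}v)=V(v)-\|v\|^s.$$

Put $W(v,z)=V(v)+\frac14\|z\|^s$, so that $\frac14\|u\|^s\le W(u)\le2B\|u\|^s$. Combining (4.4) and (4.6) yields

$$\begin{aligned}\mathbb EW(v',z')&\le W(u)-\tfrac12\|v\|^s-\tfrac s{40}\|z\|^s+B(2/N)^{s/2}\|u\|^s\\&\le\Big(1-\frac1{2B}+4B(2/N)^{s/2}\Big)W(u)\\&\le\Big(1-\frac1{4B}\Big)W(u).\end{aligned}$$

The second line uses $1/(2B)\le s/10$. The third uses $N\ge D^4\ge2(4B)^{4/s}$. No independence between $c_0$ and $\xi$ is needed.

Now let $u$ denote the full error, and let $\mathcal W$ be the sum of the functions $W$ over all blocks. It is subadditive, and

$$\tfrac14\|u\|^s\le\mathcal W(u)\le2BJ\|u\|^s,\qquad\mathbb E\mathcal W(A_Su)\le\Big(1-\frac1{4B}\Big)\mathcal W(u).$$

The perturbation contributes at most

$$\mathcal W(d_t)\le8BJD^{-2s}\,\mathcal W(u_t)\le\frac{\mathcal W(u_t)}{8B}.$$

Hence $e^{t/(8B)}\mathcal W(u_t)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,

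$$\|u_t\|^s\le\frac{8BJ}\delta e^{-t/(8B)}\|u_0\|^s\qquad\text{for all }t.$$

Raise this to the power $1/s$ and use $8Bs=40\kappa^{3q}$. □

Since $\eta\lambda_{\max}>2$, the mean of the unperturbed iterates diverges from a generic start. Almost every trajectory nevertheless converges exponentially fast.

## 5 CONSEQUENCES FOR LINEAR SCALING AND SATURATION

Unless stated otherwise, $N$ is the smallest admissible integer with $N\ge D^4$. Then $n\le D^5$.

**Theorem 5.1** (Equal norms). *Fix $q$. For arbitrarily large $\kappa$ there is a dataset of $n=\kappa^{O_q(1)}$ linearly independent samples of equal norm such that, with $b=(1-q)n$,*

$$T(1)\ge cn\kappa,\qquad T(b)=O_q(\kappa^{3q}\log\kappa),\qquad T(n)\ge c\kappa.$$

*There is also such a family with $q=\Theta(1/\log\kappa)$. It satisfies the same two lower bounds, and both $T(b)$ and $\log n$ are $O(\log^2\kappa\log\log\kappa)$.*

*Proof.* Take $J=1$, $g=1.5$, and a resonant $\mu$ from Lemma 4.1(2). The upper bound is (4.3) with $\varepsilon=1/2$ and $\delta=1/4$. The lower bounds follow from Corollary 3.2, because (4.2) gives $\kappa_1\ge b^*\kappa\ge b\kappa/2$.

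For the second family, let $q\to0$ and choose a resonant $\mu\in[e^{-1/q}/C,e^{-1/q}]$. Then $\kappa^{3q}=O(1)$ and $B=O(\log^2\kappa)$. Substitute these into (4.3) and the definition of $D$. □

The source paper measures speed by the exponent $h(b)$ in $\mathcal L(w_t)=e^{-h(b)t}\mathcal L(w_0)$. In the second family, as $t\to\infty$, this exponent is almost surely at least an absolute constant. At the full batch, it is $O(1/\kappa)$ from a generic start for every constant stepsize.

A single block has only three distinct eigenvalues, so conjugate gradients would solve it quickly. Many blocks prevent this. Call a full-batch method a *Krylov method* if each of its points lies in $w_0$ plus the span of the full gradients evaluated so far. This includes all stepsize schedules, line searches, momentum methods and conjugate gradients.

**Theorem 5.2** (SGD beats all Krylov methods). *Fix $q$. For arbitrarily large $\kappa$ there is a dataset of $n=\kappa^{O_q(1)}$ linearly independent samples, with squared norms in $[1.5,1.51]$, on which*

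$$T((1-q)n)=O_q(\kappa^{3q}\log\kappa).$$

*From a suitable starting point, no Krylov method halves the error with fewer than $c\sqrt\kappa$ gradient evaluations. With $q=\Theta(1/\log\kappa)$, the lower bound remains valid, while the SGD halving time and $\log n$ are $O(\log^3\kappa)$.*

*Proof.* We use the classical Chebyshev construction (Greenbaum, 1979). Let $\mu\le\mu_0/16$, $t=\lfloor\frac14\sqrt{\mu_0/\mu}\rfloor$ and $J=t+1$. Let $\mathcal T$ be the degree-$t$ Chebyshev polynomial of $[\mu,\mu_0]$, and let $\mu_1,\dots,\mu_J$ be its extremal points. Lemma 4.1(1) supplies a resonant pair for each $\mu_j$. Then $\kappa=\Theta(1/\mu)$, and (4.3) gives the upper bounds. For the last claim, take $1/q=\lceil\log(1/\mu)\rceil$ with $\mu$ small.

Let $\ell_j$ be the Lagrange basis polynomials for these nodes. The signs of both $\ell_j(0)$ and $\mathcal T(\mu_j)=\pm1$ alternate. Therefore

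$$\Lambda:=\sum_j|\ell_j(0)|=|\mathcal T(0)|=\cosh\Big(t\log\frac{1+\sqrt{\mu/\mu_0}}{1-\sqrt{\mu/\mu_0}}\Big)\le\cosh\frac34<2.$$

Let $u_0$ be a unit vector with squared component $|\ell_j(0)|/\Lambda$ along the eigenvector of $\eta H$ for $\mu_j$. After at most $t$ gradient evaluations, a Krylov method has error $Q(\eta H)u_0$, where $\deg Q\le t$ and $Q(0)=1$. By the Cauchy–Schwarz inequality,

$$\|Q(\eta H)u_0\|\ge\frac1\Lambda\sum_j|\ell_j(0)|\,|Q(\mu_j)|\ge\frac{|Q(0)|}\Lambda>\frac12.\qquad\square$$

A Krylov method must apply one polynomial to the whole spectrum. Under SGD, each block waits for its own pattern of omissions. Since $b<n$, SGD also uses fewer sample gradients in total.

**Proposition 5.3** (The spike exponent is optimal). *Fix $q$. In the equal-norm family with $J=1$, let $\kappa$ and then $N$ be sufficiently large. From any unit error, with probability at least $9/10$, SGD halves the error within $\kappa^{4q}$ steps, and $\|u_t\|\le\kappa^{1/2+4q}$ until then. Consequently, for $\zeta=5$, Theorem 3.1 fails if $R^2$ is replaced by any constant multiple of a smaller power of $R$.*

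*Proof.* Theorem 4.3 gives a time $T=O_q(\kappa^{3q}\log\kappa)$, independent of $N$, by which the error is halved with probability at least $49/50$. Write $u_t=(v_t,z_t)$. Let $\hat v_t=\Pi_tv_0$ be driven by the same indicators $c_0$ as SGD.

After the first factor $A_0$, the lengths $j_1,j_2,\dots$ of the runs of $A_1$ are independent, with $\mathbb P(j_1=j)=qp^j$. Choose an integer $i=i(q)$ with $p^i/q\le1/50$. Each of the following events fails with probability at most $1/50$.

- The first factor $A_0$ occurs within $i$ steps.
- All products $|a_{j_1}\cdots a_{j_\ell}|$ are at most $50^{1/s}$. This follows from Ville's inequality, since $M\le1$.
- A run of length exactly $k$ precedes every run of length at least $k+i$. The failure probability is at most $p^{k+i}/(qp^k)$.

For $j\le k+i$, the bounds $\rho_-^k\le1/\omega\le\kappa$ give

$$\|A_1^je_2\|\le1+\sqrt\omega\,\rho_-^j\le1+2^i\sqrt\kappa.$$

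After the run of length $k$ is completed, $\hat v_t=0$. So $\sup_t\|\hat v_t\|=O_q(\sqrt\kappa)$ on these three events.

By (4.2), $\sum_ix_ix_i^\top\preceq3I$, so $\|u_t\|\le2^t$ always. Thus, for large $N$, (4.4) gives $\max_{t\le T}\|v_t-\hat v_t\|\le1$ with probability at least $49/50$, uniformly in $u_0$. Equation (4.5) gives $\|z_{t+1}\|\le\|z_t\|+2\|v_t\|$. On the intersection of all five events, the error is halved and $\max_{t\le T}\|u_t\|=O_q(T\sqrt\kappa)$. This proves the first claim.

For the second, let $0<\epsilon<2$, and take $R=\kappa^{1/2+4q}$ and $T=\kappa^{4q}$. Then $R^{2-\epsilon}T/\kappa_b\le\kappa^{12q-\epsilon/2}$, which tends to zero when $q<\epsilon/24$. □

## 6 CONSEQUENCES FOR NONLINEAR MODELS AND WIDE NETWORKS

Fix a dataset from Section 4 with the smallest admissible $N\ge D^4$. Let $X\in\mathbb R^{n\times n}$ have the samples as its rows. Then $\|X\|_{\rm op}^2\le3$ and $\|X\|_{\rm op}\|X^{-1}\|_{\rm op}=\sqrt\kappa$. As in Liu et al. (2023) and the source paper, we assume that the model gradients vary little on a ball, and show that SGD stays there.

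**Theorem 6.1** (Nonlinear least squares). *Suppose each $\nabla f_i$ is $L$-Lipschitz on the closed ball of radius $r$ about $w_0$, and*

$$\|\nabla F(w_0)\nabla F(w_0)^\top-XX^\top\|_{\rm op}\le\frac1{2D^3},\qquad\sqrt n\,Lr\le\frac1{10D^3},\qquad r\ge DD_\delta\|F(w_0)\|.$$

*Run SGD with $b=pn$ and $\eta=b$. With probability at least $1-\delta$, all iterates stay in the ball and*

$$\mathcal L(w_t)\le\kappa D_\delta^2\exp\Big(-\frac t{20\kappa^{3q}}\Big)\mathcal L(w_0)\qquad\text{for all }t.\tag{6.1}$$

*Proof.* On the ball, $\|\nabla F(w)-\nabla F(w_0)\|_{\rm op}\le\sqrt n\,Lr$. Hence, for all $w,w'$ in the ball,

$$\|\nabla F(w)\nabla F(w')^\top-XX^\top\|_{\rm op}\le D^{-3},\qquad\|\nabla F(w)\|_{\rm op}\le2.$$

Let $t_*$ be the first time an iterate lies outside the ball, and let $\Gamma_t$ be the diagonal indicator matrix of $S_t$. For $t+1<t_*$, integrating $\nabla F$ along the step gives

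$$F(w_{t+1})=F(w_t)-(XX^\top+E_t)\Gamma_tF(w_t),\qquad\|E_t\|_{\rm op}\le D^{-3}.$$

Thus $u_t=X^{-1}F(w_t)$ satisfies $u_{t+1}=A_{S_t}u_t+d_t$, with $\|d_t\|\le\sqrt\kappa\,D^{-3}\|u_t\|\le D^{-2}\|u_t\|$. For $t+1\ge t_*$, continue this recursion with $d_t=0$. This is allowed because $d_t$ may depend on $S_t$.

By Theorem 4.3, with probability at least $1-\delta$,

$$\|F(w_t)\|\le\sqrt\kappa\,D_\delta\,e^{-t/(40\kappa^{3q})}\|F(w_0)\|\qquad\text{for all }t<t_*.$$

If $t_*$ were finite on this event, then

$$\|w_{t_*}-w_0\|\le2\sum_{t<t_*}\|F(w_t)\|\le82\kappa D_\delta\|F(w_0)\|\le r,$$

a contradiction. So $t_*=\infty$, and (6.1) follows. □

Now consider the source paper's architecture with one hidden layer and input dimension $n$:

$$f(w,x)=\frac1{\sqrt m}\sum_{l=1}^mv_l\,\sigma\Big(\frac{\langle W_l,x\rangle}{\sqrt n}\Big).$$

All weights are trained, and they start as independent standard Gaussians. Assume $\sigma\in C^2$, $\sigma(0)=0$, $\sigma'(0)=1$ and $|\sigma'|,|\sigma''|\le1$. These conditions hold for $\tanh$.

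**Theorem 6.2** (Wide networks). *Let $\tau=cD^{-8}$ for a small absolute constant $c$. Take the inputs $\tilde x_i=\tau\sqrt n\,x_i$, which lie in the unit ball, and any labels with $|y_i|\le1$. Suppose $m\ge D_\delta^{\,C}$, and run SGD with $b=pn$ and $\eta=b/(2\tau^2)$. With probability at least $1-4\delta$, the loss satisfies (6.1), and the condition number and critical batch size of the initial NTK are within a factor two of $\kappa$ and $b^*$.*

*Proof.* Put $f_i(w)=f(w,\tilde x_i)/(\sqrt2\tau)$ and rescale the labels in the same way. The iterates are those of SGD on the $f_i$ with stepsize $b$. We check the hypotheses of Theorem 6.1.

Writing $h_{li}=\tau\langle W_l,x_i\rangle$, we have

$$\langle\nabla f_i,\nabla f_j\rangle=\frac1{2m}\sum_l\Big[\frac{\sigma(h_{li})\sigma(h_{lj})}{\tau^2}+v_l^2\sigma'(h_{li})\sigma'(h_{lj})\langle x_i,x_j\rangle\Big].$$

The assumptions give $|\sigma(h)|\le|h|$, $|\sigma(h)-h|\le h^2/2$ and $|\sigma'(h)-1|\le|h|$. At initialization, this entry therefore has mean $\langle x_i,x_j\rangle+O(\tau)$ and variance $O(1/m)$. Markov's inequality for the squared Frobenius norm shows that, with probability at least $1-\delta$,

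$$\|\nabla F(w_0)\nabla F(w_0)^\top-XX^\top\|_{\rm op}=O\Big(n\tau+\frac n{\sqrt{m\delta}}\Big)\le\frac1{2D^3}.$$

The last step uses $n\le D^5$ and the choices of $\tau$ and $m$. Since $XX^\top\succeq(2/\kappa)I$, the claims about the NTK follow.

Next, $\mathbb Ef_i(w_0)^2\le1$. With probability at least $1-\delta$, we thus have $\|F(w_0)\|\le\sqrt{n/\delta}+\sqrt n/\tau$. Let $r$ be $DD_\delta$ times this bound, so that $r\le D_\delta^{O(1)}$.

The Hessian of $f_i$ is block diagonal across neurons, with blocks

$$\frac1{\sqrt{2m}}\begin{pmatrix}0&\sigma'(h_{li})x_i^\top\\ \sigma'(h_{li})x_i&\tau v_l\sigma''(h_{li})x_ix_i^\top\end{pmatrix}.$$

With probability at least $1-\delta$, all initial weights satisfy $|v_l|\le\sqrt{2\log(2m/\delta)}$. On the ball we may then take

$$L=O\Big(\frac{r+\sqrt{\log(2m/\delta)}}{\sqrt m}\Big).$$

For a large enough exponent $C$, this gives $\sqrt n\,Lr\le1/(10D^3)$. Theorem 6.1 and a union bound finish the proof. □

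For these networks, the source paper's iteration bound is of order $\kappa\log(1/\varepsilon)$. Choosing $q<a/3$ in Theorems 5.1, 5.2 and 6.2, and using (4.3), gives the polynomial part of Theorem 1.1. Choosing $q=\Theta(1/\log\kappa)$ gives its last claim.

## 7 CONCLUSION

On every linear least squares problem, the factor $\kappa_b$ in the batch-saturation bound is necessary for stepsizes up to $2/\beta$. At stepsizes near $4/\beta$, it can fall to an arbitrarily small power of $\kappa$, even with equal-norm samples and uniformly random batches. With quasi-polynomially many samples it can fall to $O(\log^2\kappa\log\log\kappa)$, and at such stepsizes it cannot fall below order $\log\kappa$. Any such gain requires a spike in the error, whose exponent we have determined.

Two questions remain open. One is the gap between these logarithmic bounds. The other is whether equal-norm examples exist when each batch contains only a small fraction of the data.

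## REFERENCES

N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.

A. Agaskar, C. Wang, and Y. M. Lu. Randomized Kaczmarz algorithms: Exact MSE analysis and optimal sampling probabilities. *IEEE GlobalSIP*, 2014.

J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

Anonymous. SGD batch saturation for training wide neural networks. Manuscript under double-blind review.

R. Bollapragada, T. Chen, and R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553, 2022.

D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.

B. Derrida and H. J. Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. *Journal of Physics A*, 16, 1983.

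S. Garg and M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.

B. Gess and D. Heydecker. Large spikes in stochastic gradient descent: A large-deviations view. arXiv:2603.10079, 2026.

A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33, 1979.

M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.

Z. Kalousek. Steepest descent method with random step lengths. *Foundations of Computational Mathematics*, 17, 2017.

C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. *NeurIPS*, 2023.

S. Ma, R. Bassily, and M. Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.

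R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. *COLT*, 2024.

S. Oymak. Provable super-convergence with a large cyclical learning rate. *IEEE Signal Processing Letters*, 28, 2021.

B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.
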